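# Tamper-Proof and Reproducible Distributed Learning: Exponential Lower Bounds via Hyperbolic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-robust algorithms guarantee a small gradient, but they do not control which stationary point is returned. We ask how much data is needed to make the model itself insensitive to Byzantine workers, or merely to make two honest runs return nearby models. For smooth non-convex losses in dimension $d$ and a fixed number of workers, we prove that every algorithm needs $\min\{\widetilde\Omega(d\varepsilon^{-2}),\exp(\Omega(\varepsilon^{-2}))\}$ samples to find an $\varepsilon$-stationary point with either property. Below this threshold, two runs with the same seed can end $\widetilde\Omega(1/\varepsilon)$ apart, and workers that see no honest data can steer the model into a region that honest training avoids. The bound holds with identically distributed data and unlimited communication and computation. Conversely, $\min\{O(d\varepsilon^{-3}),\exp(O(\varepsilon^{-2}))\}$ samples suffice. Under the Polyak-Łojasiewicz condition, the dimension-free cost is still exponential in the condition number. Our main tool transplants functions from hyperbolic to Euclidean space without creating spurious stationary points.

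## 1 Introduction

In distributed learning, some workers may be *Byzantine* and send arbitrary messages. A robust aggregator limits their effect to the spread of the honest messages, so recent methods concentrate on shrinking that spread. Karimireddy et al. (2021) use momentum. Li, Liu and Yi (2026) add a second momentum, variance reduction and compression. They report $O(\varepsilon^{-4})$ and $O(\varepsilon^{-3})$ iterations to reach an $\varepsilon$-stationary point with Byz-DM21 and Byz-VR-DM21.

These guarantees concern only the gradient norm. A non-convex loss has many stationary points, and an attacker who can choose among them may plant a backdoor without disturbing convergence (Baruch et al., 2019; Bagdasaryan et al., 2020). With identically distributed data, variance reduction drives the attacker's influence on each round to zero. Can it, or any other technique, drive the influence on the *final model* to zero?

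The question also makes sense without an attacker: can two runs on independent data be made to agree? For convex losses they can, at a polynomial and dimension-free cost (Ahn et al., 2022). For non-convex losses, perturbation bounds for gradient methods grow exponentially with the sum of the step sizes (Hardt et al., 2016). To our knowledge, it was open whether a better algorithm avoids this growth. Our contributions are as follows.

- **A lower bound for all algorithms.** Protecting or reproducing the model needs a number of samples that is either linear in $d$ or exponential in $\varepsilon^{-2}$. Below this threshold, outputs differ by almost the largest distance that gradient flow can travel (Theorem 3.1).
- **Upper bounds of the same form.** Noisy variance reduction protects the model with $O(d\varepsilon^{-3})$ samples, and robust gradient descent does so with $\exp(O(\varepsilon^{-2}))$ samples. Hence the linear dependence on $d$ and the order of the exponent are both optimal (Theorems 4.1 and 4.2).
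- **The Polyak-Łojasiewicz (PŁ) case.** The obstruction persists when every stationary point is a global minimizer (Theorem 3.4).

**Table 1.** Samples per worker, with the number of workers and all parameters not shown held fixed.

| Guarantee | Method | Samples |
|---|---|---|
| Small gradient only | Byz-DM21, Byz-VR-DM21 | $O(\varepsilon^{-4})$, $O(\varepsilon^{-3})$ |
| Reproducible, convex | Ahn et al. (2022) | polynomial, independent of $d$ |
| Tamper-proof or reproducible | **any** (Theorem 3.1) | $\min\{\widetilde\Omega(d\varepsilon^{-2}),e^{\Omega(\varepsilon^{-2})}\}$ |
| | Theorems 4.1 and 4.2 | $\min\{O(d\varepsilon^{-3}),e^{O(\varepsilon^{-2})}\}$ |
| The same, under PŁ | **any** (Theorem 3.4) | $\min\{\widetilde\Omega(d),e^{\Omega(L/\mu)}\}$ |
| | Theorem 4.2 | $\varepsilon^{-O(L/\mu)}$ |

## 2 Preliminaries

A server and $n$ workers minimize $f(x)=\mathbb E_{\xi\sim\mathcal D}f(x,\xi)$ over $\mathbb R^d$. A fixed, unknown set of $B$ workers may be Byzantine. The other $G=n-B$ workers form the set $\mathcal G$. Each honest worker $i$ holds a dataset $\Xi_i$ of $N$ independent samples from $\mathcal D$, with empirical loss $\hat f_i$. The letters $c,C$ denote positive absolute constants.

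**Assumption 2.1 (Individual smoothness).** Every $\nabla f(\cdot,\xi)$ is $L$-Lipschitz, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 2.2 (Bounded variance).** For all $x$, $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

An algorithm is any randomized protocol. When all workers follow it, its output is a measurable function $\hat x=\mathsf A(\Xi_1,\dots,\Xi_n;\omega)$, where the seed $\omega$ contains all coins. It is **$\varepsilon$-accurate** if this attack-free output satisfies $\Pr[\|\nabla f(\hat x)\|\le\varepsilon]\ge3/4$ on every instance. Byzantine messages may depend on everything except the server's future coins.

**Definition 2.3 (Tamper-proofness).** An algorithm is $(r,\beta)$-tamper-proof if, for every instance, attack and Borel set $S$, the attacked output $\hat x_{\rm att}$ satisfies
$$\Pr[\hat x_{\rm att}\in S]\le\Pr[\operatorname{dist}(\hat x,S)\le r]+\beta .$$

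**Definition 2.4 (Reproducibility).** An algorithm is $(r,\beta)$-reproducible if, on every instance, two attack-free runs with the same seed and independent data end more than $r$ apart with probability at most $\beta$.

**Definition 2.5 (Robust aggregation; Allouah et al., 2023).** A rule $F$ is $(B,\kappa)$-robust if, for all $h_1,\dots,h_n$ and every set $I$ of $G$ indices with mean $\bar h_I$,
$$\|F(h_1,\dots,h_n)-\bar h_I\|^2\le\frac\kappa G\sum_{i\in I}\|h_i-\bar h_I\|^2 .$$
Such rules exist whenever $B<n/2$.

## 3 Limits of Byzantine-Robust Distributed Learning

### 3.1 Lower Bound for General Non-Convex Problems

The main result is proved in Appendix D.

**Theorem 3.1.** Let $\varepsilon\le\sigma$, $L\Delta\ge C\varepsilon^2$, $d\ge C$ and $\Lambda=\min\{L\Delta,\sigma^2\}/\varepsilon^2$. Suppose that
$$n^2N\le c\min\Big\{\frac{\Lambda d}{\log^{10}d},\ \exp\Big(\frac{cL\Delta}{\varepsilon^2}\Big)\Big\},\qquad\text{and set}\quad r=\frac{c\Delta}{\varepsilon\log(2nN)} .$$
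For every $\varepsilon$-accurate algorithm, each of the following holds on some instance satisfying Assumptions 2.1 and 2.2.

**(a) Irreproducibility.** Two runs with the same seed and independent data end more than $r$ apart with probability at least $1/2$.

**(b) Instability.** With probability at least $1/2$, there is a worker such that redrawing only its dataset moves the output by more than $r$.

**(c) Steering.** For any given $B\ge1$, there are a set $S$, a choice of $B$ workers, and fixed datasets for them with the following property. If they follow the protocol on these datasets, then
$$\Pr[\hat x_{\rm att}\in S]\ge\frac{B}{2n}+100\Pr[\operatorname{dist}(\hat x,S)\le r].$$

**Remark 3.2.** The conclusions are nearly as strong as possible. Gradient flow travels at most $\Delta/\varepsilon$ before reaching an $\varepsilon$-stationary point, and $r$ is within a logarithm of this distance. Also, returning the local SGD output of one random worker is $(0,B/n)$-tamper-proof. By (c), no algorithm below the threshold beats this trivial rule by more than a factor of two. This includes Byz-DM21 and Byz-VR-DM21 with any compressor and aggregator.

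**Remark 3.3.** The attack uses $\mathcal D$, but no honest sample, message or coin. In the proof, the target $S$ is drawn from a law that does not depend on the algorithm. Averaged over the target, the Byzantine datasets have exactly the honest distribution. With $N=1$, part (b) concerns a single sample, so it also rules out deterministic algorithms with uniform argument stability $r$.

### 3.2 Lower Bound under the Polyak-Łojasiewicz Condition

The function $f$ is $\mu$-PŁ if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. An algorithm is **$\varepsilon$-optimal** if its attack-free output satisfies $\Pr[f(\hat x)-f^*\le\varepsilon]\ge3/4$ on every such instance.

**Theorem 3.4.** Let $L/\mu\ge C$, $d\ge C$ and $n^2N\le c\min\{d/\log^{10}d,\ e^{cL/\mu}\}$. Put
$$\varepsilon_1=\frac{c\min\{\Delta,\sigma^2/\mu\}}{\log^3(2nN)} .$$
For every $\varepsilon\le\varepsilon_1$ and every $\varepsilon$-optimal algorithm, conclusions (a)–(c) hold with $r=c\sqrt{\varepsilon_1/\mu}$, on $\mu$-PŁ instances satisfying Assumptions 2.1 and 2.2.

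Under strong convexity, any two $\varepsilon$-minimizers are within $O(\sqrt{\varepsilon/\mu})$ of each other. The radius in Theorem 3.4 does not depend on $\varepsilon$.

## 4 Removing Byzantine Influence

### 4.1 Noisy Variance Reduction

We run the recursion of Cutkosky and Orabona (2019) at the server and add noise to each aggregated increment. An increment has far less variance than a gradient, so a little noise hides the aggregation error.

> **Algorithm 1.** Set $T=\lceil64L\Delta/\varepsilon^2\rceil$, $\eta=\varepsilon/\sigma$, $\varsigma^2=\eta\varepsilon^2/(16d)$ and $x^{(0)}=0$.
>
> 1. Worker $i$ sends $h_i^{(0)}=\nabla\hat f_i(0)$. The server sets $g^{(0)}=F(h^{(0)})+\mathcal N(0,\varsigma^2I/\eta)$.
> 2. For $t=1,\dots,T-1$:
>    - The server broadcasts $x^{(t)}=x^{(t-1)}-g^{(t-1)}/(2L)$.
>    - Worker $i$ sends $h_i^{(t)}=\nabla\hat f_i(x^{(t)})-(1-\eta)\nabla\hat f_i(x^{(t-1)})$.
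>    - The server sets $g^{(t)}=(1-\eta)g^{(t-1)}+F(h^{(t)})+\mathcal N(0,\varsigma^2I)$.
> 3. Return a uniformly random iterate.

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, let $F$ be $(B,\kappa)$-robust, and let $\varepsilon\le\sigma$ and $\beta\le1/2$. If
$$N\ge\frac{Cd}{\beta^2}\Big(\kappa+\frac1G\Big)\Big(\frac{L\Delta\sigma}{\varepsilon^3}+\frac{\sigma^2}{\varepsilon^2}\Big),$$
then Algorithm 1 is $\varepsilon$-accurate and $(0,\beta)$-tamper-proof. On pooled data, its attack-free output law also has a $(0,\beta)$-reproducible implementation, which need not be efficient.

### 4.2 A Dimension-Free Guarantee

Robust gradient descent starts at $0$ and iterates $x^{(t+1)}=x^{(t)}-F(\nabla\hat f_1(x^{(t)}),\dots,\nabla\hat f_n(x^{(t)}))/L$. The standard perturbation argument gives the following bound.

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold, let $F$ be $(B,\kappa)$-robust, and put $A=1+\sqrt{1+\kappa}$. Suppose that $\beta\le1/4$ and $N\ge8TA^{2T}\sigma^2/(\beta L^2r^2)$. Then returning $x^{(\hat t)}$, for an index $\hat t\le T$ determined by the seed, is $(r,\beta)$-tamper-proof and $(r,\beta)$-reproducible. Moreover:

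- It is $\varepsilon$-accurate if $T=\lceil64L\Delta/\varepsilon^2\rceil$, $\hat t$ is uniform on $\{0,\dots,T-1\}$, and $r\le\varepsilon/L$.
- Under PŁ, it is $\varepsilon$-optimal if $\varepsilon\le\Delta$, $\hat t=T=\lceil(L/\mu)\log(4\Delta/\varepsilon)\rceil$, and $r\le\sqrt{\varepsilon/L}$.

**Corollary 4.3.** Fix $L,\Delta,\sigma,n$, $1\le B<n/2$ and $0<\beta<B/(2n)$. Let $N^*$ be the least $N$ for which an $\varepsilon$-accurate, $(\varepsilon/L,\beta)$-tamper-proof algorithm exists. For large $d$ and small $\varepsilon$,
$$\min\{\widetilde\Omega(d\varepsilon^{-2}),e^{\Omega(\varepsilon^{-2})}\}\le N^*\le\min\{O(d\varepsilon^{-3}),e^{O(\varepsilon^{-2})}\}.$$
The same bounds hold for reproducibility.

## 5 Conclusion

Momentum and variance reduction protect the gradient norm at a dimension-free polynomial cost. No algorithm protects or reproduces the model at such a cost.

Apart from logarithms, a factor $1/\varepsilon$ and powers of $n$ separate our bounds in the polynomial regime. Our upper bounds assume identically distributed data. The lower bounds are worst-case, have large constants, and concern the location of the model: we do not claim that a steered model has a higher training loss.

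## A Related Work

**Model-level robustness and stability.** Xie et al. (2021) and Panda et al. (2022) bound the difference between attacked and clean models for particular defenses. Zhang et al. (2022) prove stability lower bounds for SGD, and Iverson et al. (2026) study the sensitivity of robust statistical estimators. Our lower bounds cover all algorithms for non-convex optimization.

**Replicability.** Definition 2.4 with $r=0$ is due to Impagliazzo et al. (2022). Exact replicability already costs a factor $d$ for mean estimation (Hopkins et al., 2024). That obstruction disappears once $r$ exceeds the estimation error. Ours persists up to $r=\widetilde\Omega(\Delta/\varepsilon)$.

**Techniques.** The correlation step in Lemma D.6 is the fingerprinting argument (Bun et al., 2014; Dwork et al., 2015), used for convex optimization by Attias et al. (2024). The embedding in Lemma D.1 is classical (Faraut and Harzallah, 1974), and (2) is a dual form of the regularization of Lasry and Lions (1986). Hyperbolic space has given oracle lower bounds in Riemannian optimization (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022). Algorithm 1 adapts the noisy gradient differences of Arora et al. (2023). Its analysis uses a divergence bound, as in Xie et al. (2021), and correlated sampling, as in Bun et al. (2023). The new ingredients are Lemmas D.3–D.5.

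## B Intuition Behind the Hyperbolic Loss

Any useful estimate $\theta$ of a high-dimensional mean $u$ is slightly correlated with some worker's noise. In Euclidean space this trace is tiny. At distance $R$ from the origin of hyperbolic space, however, a change of $e^{-R}$ in direction is a change of order one in position.

We build a loss whose approximate stationary points all lie near depth $R$ and point roughly toward $u$. This costs only $L\Delta/\varepsilon^2=O(R)$, and it magnifies the trace by $e^R$. The difficulty is to extend the loss to all of $\mathbb R^d$, since any new saddle point could offer the algorithm a stable answer.

## C Useful Facts

Hyperbolic space is $\mathbb H=\{p=(p_0,\vec p)\in\mathbb R\times\mathbb R^m:p_0=\sqrt{1+\|\vec p\|^2}\}$, with origin $o=(1,0)$. Its distance $\rho$ is given by
$$\cosh\rho(p,q)=[p,q]:=p_0q_0-\langle\vec p,\vec q\rangle .$$
Tangent vectors carry the inner product $-[\cdot,\cdot]$. Geodesics are taken with unit speed and satisfy $p''=p$. Balls are geodesically convex, and $\rho(p,q)\le\|\vec p-\vec q\|$. Put $\theta(p)=\vec p/p_0$ and $K(p,q)=\log[p,q]$.

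**(F1)** Along a geodesic, $K(\cdot,q)$ satisfies $|K'|\le\tanh\rho(\cdot,q)$ and $K''=1-K'^2\in[0,1]$.

**(F2)** The function $a=[k,\cdot]$ has Riemannian gradient $ap-k$. So if $b=[k',\cdot]$, then $\langle\nabla a,\nabla b\rangle=ab-[k,k']$.

**(F3)** We have $\|\theta(p)-\theta(q)\|^2\le2-2\langle\theta(p),\theta(q)\rangle=2[p,q]/(p_0q_0)\le2e^{2\rho(p,q)}/p_0^2$.

**(F4)** If $p,q$ move with unit velocities $v,v'$, the mixed second derivative of $K$ is at most $1/\cosh\rho(p,q)$ in absolute value. Indeed, it equals $([v,v'][p,q]-[v,q][p,v'])/[p,q]^2$. After an isometry,
$$p=o,\quad q=(\cosh\rho,\sinh\rho\,e_1),\quad v=(0,ke_1+v_\perp),\quad v'=(k'\sinh\rho,k'\cosh\rho\,e_1+v'_\perp).$$
The numerator is then $-kk'-\langle v_\perp,v'_\perp\rangle\cosh\rho$, whose absolute value is at most $\cosh\rho$.

**(F5)** For $0<\delta<1$, any $k$ points of a Hilbert space map into $\mathbb R^d$ with squared distances preserved up to factors $1\pm\delta$, once $d\ge C\delta^{-2}\log k$ (Johnson and Lindenstrauss, 1984).

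**(F6)** For $z\sim\mathcal N(0,I_m/m)$, $\|\theta\|\le1$ and $\lambda>0$, we have $\Pr[\|z\|>2]\le e^{-m/2}$ and $\Pr[\langle\theta,z\rangle\ge\lambda]\le e^{-m\lambda^2/2}$.

## D Missing Proofs for General Non-Convex Functions

### D.1 Supporting Lemmas

Fix an integer $R\ge R_0$, where $R_0$ is a sufficiently large absolute constant. Set
$$m=\lceil e^{2R}\rceil,\qquad\iota=10^{-9}/R,\qquad\alpha=10^{-4},\qquad\varepsilon_0=\alpha^2/2,\qquad\bar R=10\sqrt R .$$
Let $X\subset\mathbb H$ be the closed ball of radius $R$ about $o$. Assume $d\ge CR^5e^{2R}$.

**Lemma D.1 (Embedding).** There are a finite set $Y\subset X$ and a map $\Phi:X\to\mathbb R^d$ with $\Phi(o)=0$ and
$$\big|\,\|\Phi(p)-\Phi(q)\|^2-K(p,q)\big|\le\iota\qquad(p,q\in X).\tag{1}$$
Every $p\in X$ is within distance $\iota$ of a point of $Y$ with the same image. Also, $\|\Phi\|\le\sqrt R$.

*Proof.* Let $\Psi(p)=\bigoplus_{j\ge1}\theta(p)^{\otimes j}/\sqrt{2j}$. Then
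$$\langle\Psi(p),\Psi(q)\rangle=-\tfrac12\log(1-\langle\theta(p),\theta(q)\rangle),$$
so $\|\Psi(p)-\Psi(q)\|^2=K(p,q)$.

A Euclidean net of $\{\|\vec p\|\le\sinh R\}$ gives an $\iota/4$-net $Y\ni o$ of $X$ with $\log|Y|=O(mR)$. Apply (F5) to $\Psi(Y)$ with $\delta=\iota/(4R)$, and translate so that $o$ maps to $0$. Map each other point to the image of a nearest net point.

Since $K\le2R$, and $K$ is 1-Lipschitz in each argument, (1) follows. Finally, $\|\Phi\|^2\le\log\cosh R+\iota\le R$. ∎

Call $\phi:X\to[0,R]$ **tame** if, along every geodesic in $X$, we have $|\phi'|\le1/4$ and $\phi'$ is $1/4$-Lipschitz. For a probability measure $\nu$ on $Y$, write $\Phi_\nu=\int\Phi\,d\nu$. Define
$$\psi_\phi(x)=\min_\nu\Big\{\int(\phi+\|\Phi\|^2)\,d\nu+\|\Phi_\nu\|^2-4\langle x,\Phi_\nu\rangle\Big\},\qquad f_\phi=H+\chi\psi_\phi .\tag{2}$$
Here $H(x)=2\|x\|^2$ for $\|x\|\le\bar R$, and $H(x)=4\bar R\|x\|-2\bar R^2$ otherwise. The cutoff $\chi\in[0,1]$ is a fixed smooth function of $\|x\|/\bar R$. It equals 1 for $\|x\|\le\bar R$, vanishes for $\|x\|\ge2\bar R$, and has $\|\nabla\chi\|\le2/\bar R$.

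By first-order optimality, a minimizer $\nu$ is supported on the minimizers over $Y$ of
$$\Gamma(p)=\phi(p)+\|\Phi(p)\|^2+2\langle\Phi_\nu-2x,\Phi(p)\rangle .$$
Lemma D.1 therefore gives
$$\Gamma(p)\le\Gamma(p')+\iota\qquad(p\in\operatorname{supp}\nu,\ p'\in X).\tag{3}$$

**Lemma D.2 (Envelope).** Let $\phi,\tilde\phi$ be tame.

1. The function $\chi\psi_\phi$ is $O(1)$-smooth, with $|\chi\psi_\phi|\le83R$ and $\|\nabla(\chi\psi_\phi)\|\le21\sqrt R$.
2. If $\|x\|\le\bar R$ and $\nu$ is a minimizer, then $\nabla f_\phi(x)=4(x-\Phi_\nu)$ and
$$f_\phi(x)=\int(\phi+\|\Phi-x\|^2)\,d\nu+\|x-\Phi_\nu\|^2 .$$
3. Suppose $|\phi-\tilde\phi|\le\Omega\le R$ on the supports of their minimizers at $x$. Then $|f_\phi(x)-f_{\tilde\phi}(x)|\le\Omega$ and $\|\nabla f_\phi(x)-\nabla f_{\tilde\phi}(x)\|\le5\sqrt\Omega$.

*Proof.* Let $\nu$ and $\tilde\nu$ be minimizers for $(\phi,x)$ and $(\tilde\phi,\tilde x)$. Add the inequalities $\int\Gamma\,d(\tilde\nu-\nu)\ge0$ and $\int\tilde\Gamma\,d(\nu-\tilde\nu)\ge0$ to obtain
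$$2\|\Phi_\nu-\Phi_{\tilde\nu}\|^2\le\int(\phi-\tilde\phi)\,d(\tilde\nu-\nu)+4\langle x-\tilde x,\Phi_\nu-\Phi_{\tilde\nu}\rangle .\tag{4}$$

Taking $\tilde\phi=\phi$ shows that $\Phi_\nu$ is unique and 2-Lipschitz in $x$. By Danskin's theorem, $\nabla\psi_\phi=-4\Phi_\nu$. This gradient is 8-Lipschitz and has norm at most $4\sqrt R$. On the support of $\chi$ we have $|\psi_\phi(x)|\le3R+4\sqrt R\|x\|\le83R$. The product rule now gives part 1, and expanding the squares gives part 2.

For part 3, take $\tilde x=x$ in (4), which gives $\|\Phi_\nu-\Phi_{\tilde\nu}\|^2\le\Omega$. Using each minimizer in the other problem gives $|\psi_\phi(x)-\psi_{\tilde\phi}(x)|\le\Omega$. The gradients thus differ by at most $4\sqrt\Omega+2\Omega/\bar R\le5\sqrt\Omega$. ∎

**Lemma D.3 (No spurious stationary points).** Let $\phi$ be tame, $\|x\|\le\bar R$ and $\|\nabla f_\phi(x)\|\le\alpha^2$. Then the support of any minimizer $\nu$ has diameter at most $27\alpha$. Moreover, $\phi'(0)\ge-30\alpha$ along every geodesic of length $\alpha$ in $X$ that starts in this support.

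*Proof.* Up to a constant independent of $p$,
$$\Gamma(p)=\phi(p)+\int\|\Phi(p)-\Phi(q)\|^2d\nu(q)-\langle\nabla f_\phi(x),\Phi(p)\rangle .$$
Put $J(p)=\phi(p)+\int K(p,q)\,d\nu(q)$. Consider a geodesic as in the statement, from $p$ to $p'$. By (1) and (3),
$$J(p)\le J(p')+3\iota+\alpha^2\le J(p')+2\alpha^2 .$$
By (F1), $J'$ is $5/4$-Lipschitz. Hence
$$J'(0)\ge-3\alpha .\tag{5}$$

Let $p,\tilde p$ be support points at maximal distance $\varrho$, and suppose $\varrho\ge\alpha$. Move each toward the other. The initial velocity at $p$ is $(\tilde p-p\cosh\varrho)/\sinh\varrho$.

For $q$ in the support, the numbers $b=[p,q]$ and $\tilde b=[\tilde p,q]$ lie in $[1,\cosh\varrho]$. So the two initial derivatives of $K(\cdot,q)$ add up to
$$\frac{\tilde b/b+b/\tilde b-2\cosh\varrho}{\sinh\varrho}\le\frac{1/\cosh\varrho-\cosh\varrho}{\sinh\varrho}=-\tanh\varrho\le-0.48\min\{2,\varrho\}.$$
The two derivatives of $\phi$ add up to at most $\frac14\min\{2,\varrho\}$. Applying (5) at both ends gives $0.23\min\{2,\varrho\}\le6\alpha$, so $\varrho\le27\alpha$.

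By (F1), the integral in $J$ now has slope at most $27\alpha$ at each support point. Together with (5), this proves the last claim. ∎

**Lemma D.4 (Locality).** For each $x$ with $\|x\|\le2\bar R$, there is a set $Y_x\subset Y$ that contains the support of every minimizer, for every tame $\phi$. It is covered by $O(R)$ balls of radius $\varrho_0=\log(CR)$.

*Proof.* For $\rho(p,o)\ge3$, let $p^-$ be the point one unit closer to $o$. Put $v_p=\Phi(p)-\Phi(p^-)$, so that $\|v_p\|\le1$. By polarization, (1) and (F1), for every $q\in X$,
$$\|\Phi(p)\|^2-\|\Phi(p^-)\|^2+2\langle\Phi(q),v_p\rangle\ge2\big(K(p,o)-K(p^-,o)\big)-1-6\iota\ge2\tanh2-1-6\iota .$$
If $p$ is in a support, then (3) with $p'=p^-$ yields
$$4\langle x,v_p\rangle\ge2\tanh2-\tfrac54-7\iota\ge\tfrac12 .$$
Let $Y_x$ consist of the points of $Y$ with $\rho(p,o)<3$ or $\langle x,v_p\rangle\ge1/8$. The first kind lie in one ball.

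Integrating (F4) over the two unit segments gives, for $\rho(p,q)\ge\varrho_0$,
$$\langle v_p,v_q\rangle\le\frac1{2\cosh(\varrho_0-2)}+2\iota\le\frac{10^{-5}}R .$$
Take a maximal $\varrho_0$-separated family of points of the second kind, of size $k$. By Cauchy–Schwarz,
$$k^2/64\le\|x\|^2\Big\|\sum v_p\Big\|^2\le400R\,(k+10^{-5}k^2/R).$$
Thus $k=O(R)$. The balls about this family cover the points of the second kind. ∎

We now define the hard losses. Let $h(a)=\log(1+\min\{a,0\}^2)$. For $y\in\mathbb R^m$ with $\|y\|\le2$, put
$$a_y(p)=\sqrt2\langle\vec p,y\rangle-p_0,\qquad\phi_y(p)=\frac{\log\cosh R-\log p_0+h(a_y(p))}{70}.$$
For $\|y\|>2$, put $\phi_y=\phi_0$.

These functions are tame. Along a geodesic, $a_y''=a_y$, and (F2) gives $a_y'^2\le a_y^2+7$. We also have $|h'(a)|\le2|a|/(1+a^2)$, and $|h''(a)|\le2/(1+a^2)$ for $a\ne0$. Hence $|\phi_y'|\le7/70$, and $\phi_y'$ is $17/70$-Lipschitz. Finally, $0\le\phi_y\le R$ because $|a_y|\le4e^R$.

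Write $f_y$ for $f_{\phi_y}$ and $\psi_y$ for $\psi_{\phi_y}$. Call $u\in\mathbb R^m$ **typical** if $\|u\|^2\in[0.99,1.01]$. With $s=c_0/R$ for a small absolute constant $c_0$, define
$$\bar f_u=\mathbb E_zf_{u+sz},\qquad z\sim\mathcal N(0,I_m/m).$$

**Lemma D.5 (Hard family).** There are a Borel set $\mathcal V\subset\mathbb R^d$ and a Borel map $\hat\theta$ from $\mathbb R^d$ to the unit ball of $\mathbb R^m$ such that the following hold for every typical $u$.

1. $\bar f_u\ge0$ and $\bar f_u(0)\le3R$. At each $x$, the variance of $\nabla f_{u+sz}(x)$ is at most $\varepsilon_0^2$.
2. If $\|\nabla\bar f_u(x)\|\le\varepsilon_0$, then $\bar f_u(x)\le1$.
3. If $\bar f_u(x)\le3$, then $x\in\mathcal V$ and $\langle\hat\theta(x),u\rangle\ge1/2$.
4. If $x\in\mathcal V$ and $\|x'-x\|\le1$, then $\|\hat\theta(x)-\hat\theta(x')\|\le Ce^{-R}$.

*Proof.* By Lemma D.2(1),
$$\bar f_u(x)\ge100R\quad\text{and}\quad\|\nabla\bar f_u(x)\|\ge19\sqrt R\qquad\text{for }\|x\|\ge\bar R.\tag{6}$$
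Together with Lemma D.2(2), this gives the value bounds in part 1.

*Noise.* Fix $x$. Samples have no effect if $\|x\|>2\bar R$, so assume otherwise. Let $\Omega=\max_{Y_x}|\phi_{u+sz}-\phi_u|$. Suppose $\|u+sz\|\le2$, and let $p$ lie in a ball of Lemma D.4 with center $q$. Since $h$ is 1-Lipschitz, (F3) gives
$$|\phi_{u+sz}(p)-\phi_u(p)|\le sp_0|\langle\theta(p),z\rangle|\le se^R|\langle\theta(q),z\rangle|+\sqrt2\,se^{\varrho_0}\|z\| .$$
There are $O(R)$ centers, and $\mathbb E|\langle\theta(q),z\rangle|\le m^{-1/2}\le e^{-R}$. By Markov's inequality, $\|u+sz\|>2$ has probability at most $2s^2$, and $\Omega\le R$ always. Hence $\mathbb E\Omega=O(sR)$.

Choose $c_0$ so that $25\,\mathbb E\Omega\le\varepsilon_0^2$. Lemma D.2(3) gives the variance bound, and also
$$\|\nabla\bar f_u-\nabla f_u\|\le\varepsilon_0,\qquad|\bar f_u-f_u|\le1/2 .\tag{7}$$

*Part 2.* By (6) and (7), Lemma D.3 applies to $\phi_u$. Let $p$ be in the support of its minimizer. Write $a=a_u(p)$, $\ell=\log p_0$ and $w=-h'(a)\in[0,1]$. Then $70\nabla\phi_u=-\nabla\ell-w\nabla a$. By (F2),
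$$\|\nabla\ell\|^2=1-p_0^{-2},\qquad\langle\nabla\ell,\nabla a\rangle=a+p_0^{-1},\qquad\|\nabla a\|^2=a^2+2\|u\|^2-1 .$$
Using $w^2(1+a^2)=-2wa$, we obtain
$$\|70\nabla\phi_u\|^2\ge1-p_0^{-2}+2w/p_0-0.02\ge1/16 .$$
The last step is immediate if $p_0^2\ge1.1$. Otherwise $a\in[-2,-1/2]$, so $w\ge4/5$, and it holds again.

Since $1/280>30\alpha$, Lemma D.3 forces $\rho(p,o)>R-\alpha$. If $a\le-2$, the derivative of $70\phi_u$ toward $o$ would be
$$\frac{\|\nabla\ell\|^2+w(a+p_0^{-1})}{\|\nabla\ell\|}\le1-\frac85+\frac1{p_0}\le-\frac12,$$
which again contradicts Lemma D.3. So $a>-2$, and $\phi_u\le(\alpha+\log5)/70$ on the whole support.

The support has diameter at most $27\alpha$, and $\|x-\Phi_\nu\|\le\alpha^2$. Lemma D.2(2) therefore gives $f_u(x)\le1/2$. Now use (7).

*Parts 3 and 4.* Call $p\in Y$ *deep* if $p_0\ge e^{-280}\cosh R$. Let $\mathcal V$ be the set of points within distance 2 of the image of a deep point. Set $\hat\theta(x)=\theta(\hat p)$, where $\hat p$ is a deep point whose image is nearest to $x$, with ties broken in a fixed order.

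By (1) and (F3), two deep points whose images are at most 8 apart have values of $\theta$ at most $Ce^{-R}$ apart. This proves part 4.

If $\bar f_u(x)\le3$, then $\|x\|\le\bar R$ and $f_u(x)\le4$. By Lemma D.2(2), some $p\in Y$ satisfies $\phi_u(p)+\|\Phi(p)-x\|^2\le4$. This $p$ is deep, so $x\in\mathcal V$. Also $a_u(p)\ge-e^{140}$, so
$$\langle\theta(p),u\rangle=\frac{1+a_u(p)/p_0}{\sqrt2}\ge\frac1{\sqrt2}-Ce^{-R}.$$
Since $\|\Phi(p)-\Phi(\hat p)\|\le4$, part 3 follows for large $R_0$. ∎

**Lemma D.6 (Fingerprints).** Let each dataset consist of $N_i$ vectors $u+sz_{ij}$, with independent $z_{ij}\sim\mathcal N(0,I_m/m)$, and possibly some blanks. The patterns of blanks are independent across workers and independent of $u$ and the $z_{ij}$. Suppose $\mathbb EN_i\le\bar N$, where
$$n^2\bar N\le ce^{2R}/R^4 .\tag{8}$$
If an algorithm satisfies $\Pr[\bar f_u(\hat x)\le3]\ge3/4$ for every typical $u$, then each of (a)–(c) holds with $r=1/2$ for some typical $u$.

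*Proof.* Draw $u\sim\mathcal N(0,I_m/m)$ and set $\lambda=Re^{-R}$. For $N_i\ge1$, let $Z_i=N_i^{-1/2}\sum_jz_{ij}$ and
$$S_i=\{x\in\mathcal V:\langle\hat\theta(x),Z_i\rangle\ge2\lambda\}.$$
Set $S_i=\emptyset$ if $N_i=0$ or $\|Z_i\|>2$.

*Independent points avoid $S_i$.* If $\operatorname{dist}(x',S_i)\le1/2$, then Lemma D.5(4) gives $\langle\hat\theta(x'),Z_i\rangle\ge2\lambda-2Ce^{-R}\ge\lambda$. By (F6), every $x'$ independent of $(N_i,Z_i)$ therefore satisfies
$$\Pr[\operatorname{dist}(x',S_i)\le1/2]\le\Pr[N_i\ge1]\,e^{-R^2/2}\le\bar Ne^{-R^2/2}\le\frac1{1000n}.\tag{9}$$

*The output lies in some $S_i$.* Let $M=\sum_iN_i$ and $V=\sum_{i,j}z_{ij}-su$. Given the blanks, the Gaussian vector $V$ is uncorrelated with every $u+sz_{ij}$. It is thus independent of $\hat x$, and $\langle\hat\theta(\hat x),V\rangle$ has mean zero and variance at most $(M+1)/m$.

With probability at least $0.99$ we have $M\le100n\bar N\le e^{2R}/R^4$. In that case, Chebyshev's inequality and (F6) show that, except with probability $O(R^{-2})$:

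- $u$ is typical;
- $\|Z_i\|\le2$ for all $i$ with $N_i\ge1$;
- $|\langle\hat\theta(\hat x),V\rangle|\le s/4$.

If in addition $\bar f_u(\hat x)\le3$, then Lemma D.5(3) gives $\hat x\in\mathcal V$ and
$$\sum_i\sqrt{N_i}\,\langle\hat\theta(\hat x),Z_i\rangle=s\langle\hat\theta(\hat x),u\rangle+\langle\hat\theta(\hat x),V\rangle\ge s/4 .$$
Since $\sum_i\sqrt{N_i}\le\sqrt{nM}\le10n\sqrt{\bar N}$, some $i$ has $\langle\hat\theta(\hat x),Z_i\rangle\ge s/(40n\sqrt{\bar N})$. By (8), this is at least $2\lambda$. Therefore
$$\Pr\Big[u\text{ is typical and }\hat x\in\bigcup_iS_i\Big]\ge0.7 .\tag{10}$$

*Parts (a) and (b).* An output computed after redrawing $\Xi_i$, or after redrawing all the data, is independent of $(N_i,Z_i)$. Sum (9) over $i$ and subtract from (10). Each claimed event then occurs, together with $u$ being typical, with probability at least $1/2$. Averaging gives a suitable $u$.

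*Part (c).* Draw a uniform set $\mathcal B$ of $B$ workers, and let $S=\bigcup_{i\in\mathcal B}S_i$. Condition on $u$, $\mathcal B$ and $(\Xi_i)_{i\in\mathcal B}$. Let $P_1$ be the conditional probability that $\hat x\in S$. Let $P_0$ be the conditional probability that a fresh attack-free output is within $1/2$ of $S$. By (9) and (10),
$$\mathbb E\big[\mathbf 1_{u\text{ typical}}(P_1-100P_0)\big]\ge(0.7-0.1)B/n .$$
Fix a realization with $u$ typical and $P_1-100P_0\ge B/(2n)$. ∎

### D.2 Proof of Theorem 3.1

Let $\pi\in(0,1]$. With probability $1-\pi$, a sample is blank and has loss $H$. Otherwise it is $y=u+sz$ and has loss $H+\chi\psi_y/\pi$. The population loss is $\bar f_u$. The sample losses are $O(1/\pi)$-smooth. Their gradient variance is $O(R/\pi)$, and at most $\varepsilon_0^2$ if $\pi=1$.

Replace each loss $f(x,\xi)$ by $(\varepsilon b/\varepsilon_0)f(x/b,\xi)$, where $b=\varepsilon_0\Delta/(3R\varepsilon)$. For typical $u$ and an absolute constant $C_1$, the new instance has
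$$\text{gap}\le\Delta,\qquad\text{smoothness}\le\frac{C_1R\varepsilon^2}{\pi\Delta},\qquad\text{variance}\le\frac{C_1R\varepsilon^2}{\pi}.$$
If $\pi=1$, its variance is at most $\varepsilon^2\le\sigma^2$. Choose $\pi=\min\{1,C_1R/\Lambda\}$. Then Assumptions 2.1 and 2.2 hold whenever $R\le L\Delta/(C_1\varepsilon^2)$.

We have $\bar N=\pi N\le C_1RN/\Lambda$. So (8) follows, for a small absolute $c_1$, from
$$n^2N\le c_1\Lambda e^{2R}/R^5 .\tag{11}$$
Let $R$ be the least integer $R\ge R_0$ satisfying (11). Since $\Lambda\ge1$, we have $R=O(\log(2nN))$.

By the hypotheses of the theorem, the integer
$$R^*=\Big\lfloor\min\Big\{\frac12\log\frac d{C\log^5d},\ \frac{L\Delta}{C_1\varepsilon^2}\Big\}\Big\rfloor$$
is at least $R_0$ and satisfies (11). Thus $R\le R^*$, so both the dimension requirement and the smoothness requirement are met.

By Lemma D.5(2), an $\varepsilon$-stationary output satisfies $\bar f_u(\hat x/b)\le1$. Lemma D.6 gives (a)–(c) with radius $b/2\ge c\Delta/(\varepsilon\log(2nN))$. ∎

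## E Missing Proofs for Polyak-Łojasiewicz Functions

*Proof of Theorem 3.4.* Use the construction in $\mathbb R^{d-1}$ and add a coordinate $v$. Let $e(v)=v-\operatorname{proj}_{[0,1]}v$, and define
$$U_y(x,v)=f_y(x)-1+2\chi(x)\tanh v .$$
A sample is a pair $y,y'$ of independent copies of $u+sz$, with loss $U_yU_{y'}+e^2$. The population loss is
$$W=U^2+e^2,\qquad U=\bar f_u-1+2\chi\tanh v .$$

*Regularity.* For $\|x\|\le2\bar R$, each $U_y$ has size $O(R)$, gradient $O(\sqrt R)$ and smoothness $O(1)$. Elsewhere the loss is $(H-1)^2+e^2$, which is $O(R)$-smooth and independent of the sample. So the sample losses are $O(R)$-smooth, their gradient variance is $O(R^3)$, and $W(0)=O(R^2)$.

*Minimum value.* The function $\bar f_u$ is coercive, so it attains its minimum. By Lemma D.5, this minimum lies in $[0,1]$. Since $2\tanh1>1$, we get $\min W=0$.

*The PŁ inequality.* We have $\nabla W=2(U\nabla_xU,\ U\partial_vU+e)$, with $0\le\partial_vU\le2$.

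- Suppose $\bar f_u(x)>1$. Then $\|\nabla_xU\|\ge\varepsilon_0$, by Lemma D.5(2) and (6). Thus $|U|\le\|\nabla W\|/(2\varepsilon_0)$ and $|e|\le\|\nabla W\|/2+2|U|$.
- Suppose $\bar f_u(x)\le1$. Then $\chi(x)=1$, $|U|\le3$ and $Ue\ge0$. Hence $|\partial_vW|=4|U|\operatorname{sech}^2v+2|e|$. This controls $|e|$, and it controls $|U|$ when $|v|\le2$. When $|v|>2$, we have $|U|\le3\le3|e|$.

In both cases $\|\nabla W\|^2\ge2\mu_0W$ for an absolute constant $\mu_0>0$. Moreover, $W\le1/4$ implies $|U|\le1/2$ and $v\ge-1/2$, and hence $\bar f_u(x)\le3$.

*Scaling.* Multiply the losses by $4\varepsilon_1$ and divide their argument by $b=\sqrt{4\varepsilon_1\mu_0/\mu}$. The result is $\mu$-PŁ, with smoothness $O(R\mu)$, gap $O(R^2\varepsilon_1)$ and variance $O(R^3\mu\varepsilon_1)$.

Let $R$ be the least integer $R\ge R_0$ satisfying (8) with $\bar N=2N$. As in Appendix D.2, we have $R=O(\log(2nN))$, the dimension suffices, and $R$ is at most a small multiple of $L/\mu$. So Assumptions 2.1 and 2.2 hold. An $\varepsilon$-minimizer has $W\le1/4$ before scaling. Apply Lemma D.6 to its $x$-component, replacing $S$ by $S\times\mathbb R$. The resulting radius is $b/2$. ∎

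## F Missing Proofs of the Upper Bounds

### F.1 Proof of Theorem 4.1

Let $Q$ be the ideal process in which $F(h^{(t)})$ is replaced by its population version. This is $\bar h^{(0)}=\nabla f(0)$ and
$$\bar h^{(t)}=\nabla f(x^{(t)})-(1-\eta)\nabla f(x^{(t-1)})\qquad(t\ge1).$$
Under $Q$, the trajectory is independent of the data and of the attack.

*Accuracy of $Q$.* The error $e^{(t)}=g^{(t)}-\nabla f(x^{(t)})$ satisfies $e^{(t)}=(1-\eta)e^{(t-1)}+\mathcal N(0,\varsigma^2I)$. By induction, $\mathbb E\|e^{(t)}\|^2\le d\varsigma^2/\eta=\varepsilon^2/16$. Define $x^{(T)}$ by the same update. Smoothness gives
$$\|\nabla f(x^{(t)})\|^2+2L^2\|x^{(t+1)}-x^{(t)}\|^2\le4L\big(f(x^{(t)})-f(x^{(t+1)})\big)+\|e^{(t)}\|^2 .$$
Summing over $t<T$,
$$\sum_t\mathbb E_Q\big[\|\nabla f(x^{(t)})\|^2+2L^2\|x^{(t+1)}-x^{(t)}\|^2\big]\le T\varepsilon^2/8 .\tag{12}$$
So the output of $Q$ is $\varepsilon$-stationary with probability at least $7/8$.

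*Comparison with a real run.* Condition on the honest data and the attacker's coins. Let $P$ be the conditional law of $(g^{(t)})_{t<T}$ in the real run. The transitions of $P$ and $Q$ are Gaussians with equal covariances, and their means differ by $F(h^{(t)})-\bar h^{(t)}$.

Put $\bar\kappa=\kappa+1/G$. Under $Q$, given the trajectory, the honest errors $h_i^{(t)}-\bar h^{(t)}$ are independent and centered. Definition 2.5 therefore gives, for any Byzantine messages and $t\ge1$,
$$\mathbb E_Q\|F(h^{(t)})-\bar h^{(t)}\|^2\le\frac{4\bar\kappa}N\big(\eta^2\sigma^2+L^2\mathbb E_Q\|x^{(t)}-x^{(t-1)}\|^2\big).$$
For $t=0$, the bound is $2\bar\kappa\sigma^2/N$. The chain rule for relative entropy and (12) yield
$$\mathbb E\,\mathrm{KL}(Q\|P)\le\frac{\bar\kappa d}N\Big(\frac{16\sigma^2}{\varepsilon^2}+\frac{34T\sigma}\varepsilon\Big)\le\frac{\beta^2}8 .$$
By Pinsker's inequality, $\mathbb E\,\mathrm{TV}(P,Q)\le\beta/4$.

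Honest behavior is one possible attack. Thus the attacked and attack-free output laws are both within $\beta/4$ of the ideal law. This proves tamper-proofness, and accuracy with failure probability at most $1/8+\beta/4\le1/4$.

*Reproducibility.* Let the seed contain the output index and a unit-rate Poisson process on $\mathbb R^{dT}\times\mathbb R_+\times\mathbb R_+$. Read the last coordinate as time. Given all the data, select the earliest point under the graph of the density of $P$. Its first component has law $P$, and it determines the iterates.

Two laws at total variation distance $\delta$ select the same point with probability $(1-\delta)/(1+\delta)\ge1-2\delta$ (Angel and Spinka, 2019). For independent datasets, $\mathbb E\delta\le\beta/2$. So the outputs differ with probability at most $\beta$. ∎

### F.2 Proof of Theorem 4.2

Let $\bar x^{(t)}$ be exact gradient descent on $f$ from $0$, with step $1/L$. Define
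$$e_t=\|x^{(t)}-\bar x^{(t)}\|,\qquad\tau^2=\max_{t<T}\frac1G\sum_{i\in\mathcal G}\|\nabla\hat f_i(\bar x^{(t)})-\nabla f(\bar x^{(t)})\|^2 .$$
The points $\bar x^{(t)}$ are deterministic, so $\mathbb E\tau^2\le T\sigma^2/N$.

By Definition 2.5 and Cauchy–Schwarz, every vector $y$ satisfies
$$\|F(h)-y\|^2\le\frac{1+\kappa}G\sum_{i\in\mathcal G}\|h_i-y\|^2 .$$
Taking $y=\nabla f(\bar x^{(t)})$ gives $Le_{t+1}+\tau\le A(Le_t+\tau)$. Hence $e_t\le A^T\tau/L$ for all $t\le T$, under every attack.

By Markov's inequality, all iterates are within $r/2$ of the exact ones with probability at least $1-\beta/2$. Any two runs with the same seed therefore end within $r$ of each other with probability at least $1-\beta$. This proves both properties.

For accuracy, a uniform index satisfies $\mathbb E\|\nabla f(\bar x^{(\hat t)})\|^2\le2L\Delta/T$. So $\|\nabla f(\bar x^{(\hat t)})\|\le\varepsilon/2$ with probability at least $7/8$. With probability at least $7/8$, the deviation adds at most $Lr/2\le\varepsilon/2$.

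Under PŁ, $f(\bar x^{(T)})-f^*\le(1-\mu/L)^T\Delta\le\varepsilon/4$. When $e_T\le r/2$, smoothness gives
$$f(x^{(T)})-f^*\le2\big(f(\bar x^{(T)})-f^*\big)+Le_T^2\le\varepsilon .\qquad∎$$
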